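# Optimality of Perspective M-Estimation under Unknown Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Müller used perspective functions to build heteroscedastic versions of the scaled lasso and of Huber's concomitant estimator, and they left the statistical analysis open. We show that these estimators reach the limit of what a single convex program can do. For Gaussian designs, every profile of noise levels, and every convex regularizer, we give a nonasymptotic formula for the sample size needed to attain a given accuracy. Below it, every convex loss that treats the data blocks symmetrically fails, even one that is nonseparable and tailored to the true noise levels. The heteroscedastic scaled lasso, whose loss has no parameter, attains this sample size up to a factor that is less than 2.15 and tends to 1 with the block size. We also treat outliers and exact recovery, and we show that a perspective penalty is optimal when the regression vector itself has unknown scales.

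## 1 Introduction

Regression data are often pooled from sources of unequal and unknown quality. The likelihood of such data is not concave in the regression vector and the noise levels. Huber's concomitant scale [14] gives a jointly convex substitute when there is one noise level, and it underlies the scaled lasso [18]. Combettes and Müller [7] organized such constructions around the perspective $\widetilde\varphi(\sigma,w)=\sigma\varphi(w/\sigma)$ of a convex function $\varphi$, and they attached one scale to each block of data; see also [16]. We work with the following instance of their model.

**Model 1.1.** The $n=Nm$ observations form $N$ blocks
$$y_j=X_j\overline b+\overline o_j+\sigma_je_j\in\mathbb R^m,\qquad 1\le j\le N.\tag{1.1}$$
The regression vector $\overline b\in\mathbb R^p$, the outlier vectors $\overline o_j$, and the scales $0\le\sigma_1\le\dots\le\sigma_N$ are deterministic and unknown. No estimator below uses the order of the blocks. The $e_j$ are independent standard Gaussian vectors. Except in Section 5.2, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the noise, with $\Sigma$ positive definite. Errors are measured in the norm $\|b\|_\Sigma=\|\Sigma^{1/2}b\|$. Unless stated otherwise, $\overline o=0$.

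After minimization over the scales, the data fitting term of the heteroscedastic scaled lasso [7, Example 3.10] is, for every exponent, a multiple of
$$\sum_{j=1}^N\|y_j-X_jb\|.\tag{1.2}$$
That of the heteroscedastic Huber estimator [7, Example 3.11] with exponent 2 is a multiple of $F_\kappa(y-Xb)$, where
$$F_\kappa(w)=\sum_{j=1}^N\min_{\sigma\ge0}\sum_{i=1}^m[\mathsf h_\kappa+1/2]^\sim(\sigma,w_{j,i})=\sum_{j=1}^N\max_{v\in U}\langle v\mid w_j\rangle .\tag{1.3}$$
Here $\mathsf h_\kappa$ is the Huber function and $U=\{v\in\mathbb R^m\mid\|v\|\le\sqrt m,\ \|v\|_\infty\le\kappa\}$. The choice $\kappa=\sqrt m$ gives a multiple of (1.2). Statistical guarantees for both estimators are left open in [7, Remark 3.12].

Behind that problem lies the question of whether perspective functions are the right way to obtain convexity, or whether another convex loss does better. We call $F\colon(\mathbb R^m)^N\to\mathbb R$ *blind* if it is convex and is unchanged when the blocks are permuted or multiplied individually by $\pm1$. A blind loss may be designed from the list of the true scales, but it is not told which block has which scale.

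Our main result, Theorem 3.2, shows that (1.2) competes with all blind losses, for all scale profiles and all convex regularizers. Without regularization and for large blocks, the smallest attainable error $t$ is given by
$$\frac1N\sum_{j=1}^N\frac t{\sqrt{t^2+\sigma_j^2}}=\sqrt{\frac pn},\tag{1.4}$$
and (1.2) attains it. The reason is as follows. The likelihood would give block $j$ an influence proportional to $1/\sigma_j$. A blind loss must give at least as much influence to a noisier block. The best it can do is to give all blocks the same influence, which is what a concomitant scale does.

Optimal separable losses were found in [2] for log-concave noise when $p$ is proportional to $n$. In fixed dimension they were found in [11], by projecting the score onto the monotone functions. Limits of convex penalties are established in [4, 19]. These results are asymptotic, and the optimal function changes with the underlying distribution. Rates for sparse Huber regression with a majority of outliers appear in [10]. The closest lower bound is due to Compton and Schramm [8, Theorem 4.6]: convex M-estimators cannot recover $\overline b$ exactly from far fewer than $\sqrt{np}$ noiseless observations. They also beat that threshold with a nonconvex method, so bounds of this kind concern convex programs and not all efficient algorithms. Our lower bound covers every accuracy, profile, and regularizer, and its constant is sharp for large blocks.

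The proofs use Gordon's comparison theorem [13] as in [17, 20], localized Gaussian widths as in [6], and the Marshall–Proschan symmetrization argument (see [15]). The main new tool is Proposition 2.3, an inequality for the gradient of an arbitrary blind function. Section 3 contains the main theorem. Section 4 treats outliers and exact recovery, and Section 5 treats penalties and deterministic designs.

## 2 Convex functions of Gaussian vectors

### 2.1 Notation and background

The class of proper lower semicontinuous convex functions on $\mathbb R^k$ is $\Gamma_0(\mathbb R^k)$. The indicator function of a set $A$, the distance to it, and the projector onto it are $\iota_A$, $d_A$, and $\operatorname{proj}_A$. We write $a\wedge b=\min\{a,b\}$. The letter $C$ denotes absolute constants.

We fix $u\ge3$ and say that an event holds *typically* if its probability is at least $1-Cn^2pe^{-u}$. If $Z$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then
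$$\mathsf P\big(\pm(Z-\mathsf EZ)>\beta\sqrt{2u}\big)\le e^{-u}\quad\text{and}\quad\operatorname{Var}Z\le\beta^2 .\tag{2.1}$$
The vectors $g\in\mathbb R^n$, $z\in\mathbb R^p$, and $\zeta=(\zeta_j)\in(\mathbb R^m)^N$ are standard Gaussian, with $g$ and $z$ independent. In this section $\Sigma=\mathrm{Id}$.

**Lemma 2.1.** *Let $\xi\in\mathbb R^n$, let $\mathcal C\subset\mathbb R^n\times\mathbb R^p$ be closed, and set*
$$G(\mathcal C)=\inf_{(w,h)\in\mathcal C}\big(\|\xi+\|h\|g-w\|-\langle z\mid h\rangle\big).$$
*Then the following hold:*

*(i) $\mathsf P\big(\xi-Xh=w\text{ for some }(w,h)\in\mathcal C\big)\le2\mathsf P(G(\mathcal C)\le0)$.*

*(ii) If $\mathcal C$ is convex and $s\ge0$, then $\mathsf P\big(\|\xi-Xh-w\|>s\text{ for all }(w,h)\in\mathcal C\big)\le2\mathsf P(G(\mathcal C)\ge s)$.*

*Proof.* Let $\mathcal C$ be compact and set $\Psi=\min_{\mathcal C}\max_{\|v\|\le1}\langle v\mid\xi-Xh-w\rangle$. The associated auxiliary problem has the value $G_+=\max\{G(\mathcal C),0\}$. The Gaussian min-max theorem [13, 20], in the form with additional variables given in [17], states that $\mathsf P(\Psi\le r)\le2\mathsf P(G_+\le r)$ and, for convex $\mathcal C$, that $\mathsf P(\Psi\ge r)\le2\mathsf P(G_+\ge r)$. Take $r=0$ in the first inequality and let $r\downarrow s$ in the second. For the general case, intersect $\mathcal C$ with increasing balls. ∎

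**Lemma 2.2.** *The following hold:*

*(i) Let $f\colon\mathbb R^m\to[0,+\infty[$ be 1-Lipschitz with $\mathsf Ef(\zeta_1)^2=am$. Typically, for every nonnegative sequence $(b_j)$ whose superlevel sets are intervals,*
$$\Big|\Big(\sum_jb_jf(\zeta_j)^2\Big)^{1/2}-\Big(am\sum_jb_j\Big)^{1/2}\Big|\le C\sqrt{u\max_jb_j}.$$

*(ii) Let $(Z_\ell)$ be $\beta$-Lipschitz functions of a standard Gaussian vector, monotone in the real index $\ell$, whose means lie in an interval of length $\beta M$. With probability at least $1-2(M+1)e^{-u}$, we have $\sup_\ell|Z_\ell-\mathsf EZ_\ell|\le\beta(1+\sqrt{2u})$.*

*Proof.* (i): For indicators of intervals, use (2.1) and a union bound. In general, write $b_j=\int_0^{\max b}1_{\{b_j>x\}}dx$ and use the triangle inequality in $L^2(dx)$.

(ii): Cover the means by at most $M+1$ intervals $[x,x+\beta]$. For the indices whose mean lies in one of them, the events $\{Z_\ell>x+\beta+\beta\sqrt{2u}\}$ are nested. Their union therefore has probability at most $e^{-u}$. The lower tail is handled likewise. ∎

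### 2.2 Gradients of blind functions

The next result says that a blind function cannot correlate its gradient with the precisions $1/\tau_j$.

**Proposition 2.3.** *Let $f$ be blind, let $1\le\tau_1\le\dots\le\tau_N$, and set*
$$L=1+\sum_{j=2}^N(1-\tau_{j-1}/\tau_j).\tag{2.2}$$
*Set $W=(\tau_j\zeta_j)_j$, let $v=\nabla f(W)$, which exists almost surely, and set $\gamma_j=\langle v_j\mid\zeta_j\rangle$. Typically, for every set $I=\{i,\dots,N\}$,*
$$\sum_{j\in I}\frac{\gamma_j}{\tau_j}\le\Big(\frac1{|I|}\sum_{j\in I}\frac1{\tau_j}\Big)\sum_{j\in I}\gamma_j+CL\sqrt u\,\|v\|.\tag{2.3}$$

*Proof.* Fix $J=\{i,\dots,k\}$ and let $\overline\tau_J$ be the mean of $(\tau_j)_{j\in J}$. Condition on the blocks outside $J$ and regard $f$ as a function of the others. Choose $\ell$ such that
$$\mathsf P(f(W_J)<\ell)\le e^{-u}\le\mathsf P(f(W_J)\le\ell),$$
and set $A=\{f\le\ell\}$. The variable $d_A(W_J)$ is $\tau_k$-Lipschitz in $\zeta_J$ and vanishes with probability at least $e^{-u}$. Gaussian concentration thus gives $\mathsf Ed_A(W_J)\le\tau_k\sqrt{2u}$.

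The function $(s_j)\mapsto\mathsf Ed_A((s_j\zeta_j)_{j\in J})$ is convex and symmetric. Hence $\mathsf Ed_A(\overline\tau_J\zeta_J)\le\mathsf Ed_A(W_J)$. With probability at least $1-2e^{-u}$, we therefore have both $d_A(\overline\tau_J\zeta_J)\le2\tau_k\sqrt{2u}$ and $f(W_J)\ge\ell$. The latter gives $\langle v_J\mid a-W_J\rangle\le0$ for all $a\in A$. Taking $a=\operatorname{proj}_A(\overline\tau_J\zeta_J)$ yields
$$\sum_{j\in J}\gamma_j(\overline\tau_J-\tau_j)\le\vartheta\tau_k,\quad\text{where}\quad\vartheta=2\sqrt{2u}\,\|v\|.\tag{2.4}$$
Typically, (2.4) holds for all intervals $J$.

The rest is deterministic. Fix $I$, let all sums run over $I$, and let $\overline\gamma$ be the mean of the $\gamma_j$. For $s>\tau_i$, set
$$M(s)=\sum_j(s-\tau_j)_+,\qquad Y(s)=\sum_j\gamma_j(s-\tau_j)_+,\qquad T(s)=\max\{\tau_j\mid\tau_j<s\}.$$
Away from the points $\tau_j$, inequality (2.4) with $J=\{j\in I\mid\tau_j<s\}$ gives
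$$\Big(\frac YM\Big)'=\frac{M'}{M^2}\sum_{j\in J}\gamma_j(\tau_j-\overline\tau_J)\ge-\vartheta\,\frac{TM'}{M^2}.$$
The ratio $Y/M$ tends to $\overline\gamma$ at infinity, and $M(s)/s$ is nondecreasing. Integration from $s$ to infinity gives
$$\frac{Y(s)}{M(s)}-\overline\gamma\le\vartheta\Big(\frac{T(s)}{M(s)}+\sum_{\tau_j\ge s}\frac{\tau_j-\tau_{j-1}}{M(\tau_j)}\Big)\le\frac{\vartheta Ls}{M(s)}.$$
Thus $Y(s)\le\overline\gamma M(s)+\vartheta Ls$. Integrate this against $2s^{-3}ds$ on $]\tau_i,+\infty[$ and use $\int_\tau^\infty2(s-\tau)s^{-3}ds=1/\tau$. We obtain (2.3) with remainder $2\vartheta L$. ∎

Note that $L$ is at most the number of distinct $\tau_j$, and at most $1+\ln\tau_N$.

### 2.3 Localization of minimizers

Set $\Delta=10\sqrt u$.

**Proposition 2.4.** *Let $\xi\in\mathbb R^n$, let $\Phi\in\Gamma_0(\mathbb R^n\times\mathbb R^p)$, and let $S\subset[0,2]$ be closed, possibly empty. Let $\Delta'\ge0$ and $\Lambda\ge0$ be such that $\Phi(w',h)\le\Phi(w,h)+\Lambda$ whenever $\|w'-w\|\le\Delta'$. Call $(g,z)$* separating *if, for some $\ell\in\mathbb R$, the following hold:*

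*(a) Some $(w,h)$ with $\Phi(w,h)\le\ell$ and $\|h\|\le1$ satisfies $\|\xi+g-w\|\le\langle z\mid h\rangle+\Delta'-\Delta$.*

*(b) Every $(w,h)$ with $\Phi(w,h)\le\ell+\Lambda$ and $\|h\|\in S$ satisfies $\|\xi+\|h\|g-w\|\ge\langle z\mid h\rangle+\Delta$.*

*Suppose that $(g,z)$ is separating with probability at least $1/4$. Then, with probability at least $1-6e^{-u}$, there is a point of the closed unit ball at which $h\mapsto\Phi(\xi-Xh,h)$ is finite and strictly smaller than at every $h$ with $\|h\|\in S$.*

*Proof.* Set
$$G_\ell=\inf_{\Phi(w,h)\le\ell,\ \|h\|\le1}\big(\|\xi+g-w\|-\langle z\mid h\rangle\big)-\Delta',\qquad G'_\ell=G\big(\{\Phi\le\ell+\Lambda,\ \|h\|\in S\}\big).$$
Both are nonincreasing in $\ell$, and each is 3-Lipschitz in $(g,z)$ or identically $+\infty$. The events $\{G_\ell\le-\Delta\}$ for which $\mathsf EG_\ell>-\Delta/2$ are nested, so their union has probability at most $e^{-u}$. The same holds for the events $\{G'_\ell\ge\Delta\}$ for which $\mathsf EG'_\ell<\Delta/2$. Since $2e^{-u}<1/4$, there is a deterministic $\ell$ such that
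$$\mathsf EG_\ell\le-\Delta/2\quad\text{and}\quad\mathsf EG'_\ell\ge\Delta/2.$$
By Lemma 2.1(i), with probability at least $1-2e^{-u}$, we have $\Phi(\xi-Xh,h)>\ell+\Lambda$ whenever $\|h\|\in S$.

Now append an independent Gaussian column to $X$ and a coordinate $z_0$ to $z$. Consider the convex sets
$$\mathcal C_\pm=\{(w,(h,\pm s))\mid\Phi(w,h)\le\ell,\ \|h\|\le1,\ 0\le s\le1\}.$$
The choice $s=\sqrt{1-\|h\|^2}$ shows that $G(\mathcal C_\pm)\le G_\ell+\Delta'+|z_0|$. By Lemma 2.1(ii) and (2.1), with probability at least $1-4e^{-u}$, each of the two sets contains a point whose residual for the enlarged design has norm at most $\Delta'$. Some convex combination of these two points has last coordinate zero. It provides $(w_0,h_0)$ with $\|h_0\|\le1$, $\Phi(w_0,h_0)\le\ell$, and $\|\xi-Xh_0-w_0\|\le\Delta'$. Hence $\Phi(\xi-Xh_0,h_0)\le\ell+\Lambda$. ∎

## 3 Optimal sample size and examples

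**Problem 3.1.** Let $F$ be blind and let $\theta\in\Gamma_0(\mathbb R^p)$. The task is to
$$\underset{b\in\mathbb R^p}{\text{minimize}}\;\;F(y-Xb)+\theta(b).\tag{3.1}$$
A solution is *degenerate* if its objective value is $\inf F+\inf\theta$.

Degenerate solutions must be excluded from any lower bound, since $F=0$ and $\theta=0$ make $\overline b$ a solution. If $\theta$ is a norm, only $b=0$ can be degenerate.

Fix an accuracy $t>0$ and numbers $\varepsilon$ and $\eta$ in $]0,1/2]$. Let $\mathcal K$ be the family of sets $K=\{\theta\le\ell\}$, $\ell\in\mathbb R$, that contain a point $b$ with $\|b-\overline b\|_\Sigma\le t$. For $K\in\mathcal K$, set
$$Z_K(r)=\max\big\{\langle z\mid\Sigma^{1/2}(b-\overline b)\rangle\;\big|\;b\in K,\ \|b-\overline b\|_\Sigma\le r\big\}.$$
This is a concave function of $r$. The regularizer enters through the nonnegative numbers
$$\omega_K=\frac{\mathsf EZ_K(t)}t\quad\text{and}\quad\lambda_K=\frac{\mathsf EZ_K(t+\varepsilon t)-\mathsf EZ_K(t)}{\varepsilon t}.\tag{3.2}$$
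The noise enters through $\tau_j=\sqrt{1+\sigma_j^2/t^2}$, the number $L$ of (2.2), and the functions
$$Q(c)=\Big(\frac1N\sum_j(\tau_j\wedge c)^2\Big)^{1/2}\quad\text{and}\quad H(c)=\frac1{NQ(c)}\sum_j\frac{\tau_j\wedge c}{\tau_j}.\tag{3.3}$$
Thus $Q(1)=1$, and $H(1)$ is the left side of (1.4). For $x\in\mathbb R$, define
$$\mathsf n(x)=\inf_{K\in\mathcal K,\ 1\le c\le\tau_N}\ \max\Big\{0,\ \frac{\omega_K+cx}{Q(c)},\ \frac{\lambda_K+x}{H(c)}\Big\}^2.\tag{3.4}$$
Finally, set $\rho=\|e_1\|/\sqrt m$, $A_m=\mathsf E\min\{\rho^2,\rho\}$, and
$$\delta=C_0\,\varepsilon^{-1}\sqrt{\ln(np/\eta)},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.2.** *The following hold:*

*(i) Suppose that $n<\mathsf n(-L\delta)$, and let $F$ be any blind loss. With probability at least $1-\eta$, every nondegenerate solution $b$ to (3.1) satisfies $\|b-\overline b\|_\Sigma>(1-\varepsilon)t$.*

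*(ii) Suppose that $n>(1+\varepsilon)^2\mathsf n(\delta)/A_m^2$. Then there exists $K\in\mathcal K$ such that, with probability at least $1-\eta$, the heteroscedastic scaled lasso*
$$\underset{b\in K}{\text{minimize}}\;\;\sum_{j=1}^N\|y_j-X_jb\|\tag{3.5}$$
*has solutions, all of which satisfy $\|b-\overline b\|_\Sigma\le(1+\varepsilon)t$.*

**Remark 3.3.**

(i) Jensen's inequality for the concave function $x\mapsto\min\{x,\sqrt x\}$ gives $A_m\ge A_1=0.6826\ldots$, so $A_m^{-2}<2.15$. Moreover, $1-A_m\le\mathsf E(\rho^2-1)_+\le(2m)^{-1/2}$.

(ii) The loss in Theorem 3.2(i) may depend on $\overline b$, $\Sigma$, and the scales, and it absorbs any weight placed on $\theta$. Replacing $\eta$ by $\eta/M$ covers a data-driven choice among $M$ losses.

(iii) The set $K$ in Theorem 3.2(ii) is a best regularization level. We do not address its selection from the data. When $\theta$ is an indicator function, there is nothing to select.

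We shall use the following facts:
$$c\mapsto c/Q(c)\ \text{is nondecreasing},\qquad H\ \text{is nonincreasing},\qquad H\le1.\tag{3.6}$$
Only the second needs proof. Set $M=HQ$, and let $P$ be the fraction of indices with $\tau_j>c$. Away from the $\tau_j$, we have $QQ'=cP$, $M=1-P+cM'$, $cM'\le P$, and $Q\le c$. Hence $Q^3H'=M'Q^2-cPM\le c(1-P)(cM'-P)\le0$.

In the proofs we take $u=C\ln(np/\eta)$, so that the exceptional probabilities add up to at most $\eta$. The constant $C_0$ is chosen last. We pass to the variable $h=\Sigma^{1/2}(b-\overline b)/t$ and divide the residuals by $t$. We may thus assume that $t=1$, $\overline b=0$, and $\Sigma=\mathrm{Id}$. The residual is $\xi-Xh$, where $\xi_j=\overline o_j+\sigma_je_j$.

With $(g,z)$ independent of $\xi$, set
$$W=\xi+g=(\overline o_j+\tau_j\zeta_j)_j,\qquad R_j=\|\zeta_j\|,\qquad\overline g=(\zeta_j/\tau_j)_j.$$
Then $\zeta$ is standard Gaussian. The vector $g-\overline g$ is independent of $(\zeta,z)$, and its covariance is at most $\mathrm{Id}$. So, for any vector $v$ that is a function of $(\zeta,z)$, typically
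$$|\langle v\mid g-\overline g\rangle|\le\sqrt{2u}\,\|v\|.\tag{3.7}$$
The next lemma serves both estimators (1.2) and (1.3), and it allows $\overline o\ne0$.

**Lemma 3.4.** *Let $\kappa\ge1$, $K\in\mathcal K$, and $c>0$. Set $v(\nu)=(\operatorname{proj}_U(W_j/\nu))_j$. Suppose that, typically,*
$$c\|v(c)\|\ge\omega_K\quad\text{and}\quad(\forall\nu\in\,]0,c])\quad\langle v(\nu)\mid\overline g\rangle\ge\big(\lambda_K+35\sqrt u/\varepsilon\big)\|v(\nu)\|.\tag{3.8}$$
*Then, typically, $h\mapsto F_\kappa(\xi-Xh)$ has minimizers on $K$, all of norm at most $1+\varepsilon$.*

*Proof.* We apply Proposition 2.4 with $\Phi(w,h)=F_\kappa(w)+\iota_K(h)$, $S=\{1+\varepsilon\}$, $\Delta'=(2\Delta-\omega_K)_+$, and $\Lambda=\sqrt n\,\Delta'$. This is allowed because $F_\kappa$ is $\sqrt n$-Lipschitz. Typically,
$$Z_K(1)\ge\omega_K-\sqrt{2u}\quad\text{and}\quad Z_K(1+\varepsilon)\le\omega_K+\varepsilon\lambda_K+2\sqrt{2u}.$$
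Moreau's decomposition gives $v(\nu)\in\partial F_\kappa(W-\nu v(\nu))$. As $\nu\downarrow0$, $v(\nu)$ converges to a point $v(0)\in\partial F_\kappa(W)$. Since $\kappa\ge1$ and $W$ almost surely has no zero entry, $\|v(0)\|=\sqrt n$.

By (3.8) and continuity, there is a smallest $\nu\in[0,c]$ with $\nu\|v(\nu)\|=(\omega_K-2\Delta)_+$. Set $\widehat w=W-\nu v(\nu)$, $\ell=F_\kappa(\widehat w)$, and $v=v(\nu)/\|v(\nu)\|$. Then (a) holds with $\widehat w$ and a point attaining $Z_K(1)$.

Whether $\nu>0$ or $\nu=0$, the subgradient inequality shows that $F_\kappa(w)\le\ell+\Lambda$ implies $\langle v\mid W-w\rangle\ge\omega_K-2\Delta$. For such $w$, (3.7) and (3.8) give
$$\|W+\varepsilon g-w\|\ge\omega_K-2\Delta+\varepsilon\lambda_K+35\sqrt u-\sqrt{2u}\ge Z_K(1+\varepsilon)+\Delta.$$
This is (b). By Markov's inequality, $\xi$ is typically such that $(g,z)$ is separating with conditional probability at least $1/2$. Proposition 2.4, convexity, and lower semicontinuity give the claim. ∎

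*Proof of Theorem 3.2.* (i): We use Proposition 2.4 with $\Phi(w,h)=F(w)+\theta(h)$, $S=[0,1-\varepsilon]$, and $\Delta'=\Lambda=0$. By Lemma 2.2(ii), typically
$$(\forall K\in\mathcal K)(\forall r\in\{1,1+\varepsilon\})\quad|Z_K(r)-\mathsf EZ_K(r)|\le C\sqrt u.\tag{3.9}$$

*Step 1: an auxiliary program.* We may assume that some $K_0\in\mathcal K$ meets the ball of radius $1-\varepsilon$, since otherwise there is nothing to prove. Concavity gives $\omega_{K_0}\ge\varepsilon\lambda_{K_0}$. The hypothesis with $c=1$ gives $\max\{\omega_{K_0},\lambda_{K_0}\}>\delta$. Hence $\omega_{K_0}\ge\varepsilon\delta$, and (3.9) yields $Z_{K_0}(1)>\Delta$. The convex program
$$V(W)=\min\big\{F(w)+\theta(h)\;\big|\;\|h\|\le1,\ \|W-w\|\le\langle z\mid h\rangle-\Delta\big\}\tag{3.10}$$
therefore satisfies Slater's condition and has a solution $(\widehat w,\widehat h)$. Condition (a) holds with $\ell=V(W)$. For fixed $z$, the function $V$ is blind. So Proposition 2.3 and (3.7) apply to $\nabla V(W)$.

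Let $\alpha\ge0$ and $\beta\ge0$ be multipliers of the two constraints, and set $d=\|W-\widehat w\|$. There exists $v$ such that $\|v\|\le1$, $\beta v\in\partial F(\widehat w)$, and $W-\widehat w=dv$. Moreover, for all $h$,
$$\theta(h)\ge\theta(\widehat h)+\beta\langle z\mid h-\widehat h\rangle+\alpha(1-\|h\|).\tag{3.11}$$
Adding the subgradient inequality for $F$ and using complementary slackness, we get, for all $(w,h)$,
$$\Phi(w,h)\ge V(W)+\beta\big(\langle v\mid w-W\rangle+\langle z\mid h\rangle-\Delta\big)+\alpha(1-\|h\|).\tag{3.12}$$
It follows that $\beta v\in\partial V(W)$, so $\beta v=\nabla V(W)$ almost surely.

If $\alpha=\beta=0$, then $V(W)=\min\Phi$. We call such an outcome *flat*. If $\beta=0<\alpha$, then (b) holds vacuously. Assume from now on that $\beta>0$, and set $\lambda=\alpha/\beta$.

*Step 2: a lower bound on $\lambda$.* Set $K=\{\theta\le\theta(\widehat h)\}\in\mathcal K$. By (3.11), $Z_K(1)=d+\Delta$ and $Z_K(1+\varepsilon)\le Z_K(1)+\varepsilon\lambda$. Hence (3.9) gives
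$$\omega_K\le d+C\sqrt u\quad\text{and}\quad\lambda_K\le\lambda+C\sqrt u/\varepsilon.$$
Since $F$ is even in each block, $\langle v_j\mid\widehat w_j\rangle\ge0$. Therefore
$$d\|v_j\|\le\|W_j\|=\tau_jR_j.\tag{3.13}$$
In particular, $d\le\|W\|\le\sqrt n\,Q(\tau_N)+C\tau_N\sqrt u$ by Lemma 2.2(i).

If $d\le\sqrt n$, set $c=1$. Otherwise, let $c$ be the largest number in $[1,\tau_N]$ with $\sqrt n\,Q(c)\le d$. Set $D=\sqrt n\,Q(c)$. In all cases $d\le D+Cc\sqrt u$, so $\omega_K-cL\delta\le D$. The hypothesis $n<\mathsf n(-L\delta)$ then forces $\lambda_K-L\delta>\sqrt n\,H(c)$. Thus
$$\lambda\ge\sqrt n\,H(c)+L\delta-C\sqrt u/\varepsilon.\tag{3.14}$$

*Step 3: an upper bound on $\langle v\mid\overline g\rangle$.* We claim that, typically,
$$\langle v\mid\overline g\rangle\le\sqrt n\,H(c)+CL\sqrt u.\tag{3.15}$$
If $u>n$, this follows from $\|\zeta\|\le C\sqrt u$. Let $u\le n$. Set $\gamma_j=\langle v_j\mid\zeta_j\rangle$ and $I=\{j\mid\tau_j\ge c\}$. Let $a\le1/c$ be the mean of $(1/\tau_j)_{j\in I}$. For $j\notin I$, set $b_j=1-a\tau_j^2/c\in[0,1]$. Proposition 2.3 gives
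$$\langle v\mid\overline g\rangle=\sum_j\frac{\gamma_j}{\tau_j}\le\frac ac\sum_j(\tau_j\wedge c)\gamma_j+\sum_{j\notin I}b_j\frac{\gamma_j}{\tau_j}+CL\sqrt u.$$
By the Cauchy–Schwarz inequality and Lemma 2.2(i), the first term is at most $aD/c+C\sqrt u$. The second term is present only if $c>1$, in which case $\sqrt n\le D\le d$. By (3.13) and Lemma 2.2(i), it is at most
$$\frac1D\sum_{j\notin I}b_jR_j^2\le\frac mD\sum_{j\notin I}b_j+C\sqrt u.$$
Since $D^2=mc^2|I|+m\sum_{j\notin I}\tau_j^2$, we have
$$\frac{aD}c+\frac mD\sum_{j\notin I}b_j=\frac mD\big(ac|I|+N-|I|\big)=\sqrt n\,H(c).$$
This proves (3.15).

*Step 4: conclusion.* By (3.7), (3.14), and (3.15), $\lambda-\langle v\mid g\rangle\ge2\Delta/\varepsilon$. Suppose that $\Phi(w,h)\le V(W)$ and $r=\|h\|\le1-\varepsilon$. Then (3.12) yields
$$\|\xi+rg-w\|\ge\langle v\mid W-w\rangle-(1-r)\langle v\mid g\rangle\ge\langle z\mid h\rangle-\Delta+(1-r)\big(\lambda-\langle v\mid g\rangle\big)\ge\langle z\mid h\rangle+\Delta.$$
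So (b) holds, and the outcome is typically separating or flat. By Markov's inequality, $\xi$ is typically such that one of these two events has conditional probability at least $1/4$.

In the first case, Proposition 2.4 excludes solutions of norm at most $1-\varepsilon$. In the second, we apply it to $\iota_{\operatorname{Argmin}\Phi}$ and $S=\varnothing$. It shows that the optimal value of (3.1) is $\min\Phi$, so every solution is degenerate.

(ii): Choose $K$ and $c$ such that
$$(1+\varepsilon)(\omega_K+c\delta)\le A_m\sqrt n\,Q(c)\quad\text{and}\quad(1+\varepsilon)(\lambda_K+\delta)\le A_m\sqrt n\,H(c).\tag{3.16}$$
We verify (3.8) for $\kappa=\sqrt m$. The vector $\nu v_j(\nu)$ has the direction of $\zeta_j$, and its length is
$$\tau_jR_j\wedge\nu\sqrt m\ \ge\ (\tau_j\wedge\nu)(R_j\wedge\sqrt m).$$
We apply Lemma 2.2(i) to the three 1-Lipschitz functions $R_j\wedge\sqrt m$, $R_j$, and $(R_j(R_j\wedge\sqrt m))^{1/2}$ of $\zeta_j$. The second moment of the first is at least $A_m^2m$ by the Cauchy–Schwarz inequality. The other two have second moments $m$ and $A_mm$. Typically, for all $\nu\in\,]0,c]$, we obtain
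$$\begin{aligned}c\|v(c)\|&\ge A_m\sqrt n\,Q(c)-Cc\sqrt u,\\ \nu\|v(\nu)\|&\le\sqrt n\,Q(\nu)+C\nu\sqrt u,\\ \nu\langle v(\nu)\mid\overline g\rangle&\ge\sqrt n\,Q(\nu)\big(A_m\sqrt n\,H(\nu)-C\sqrt u\big).\end{aligned}$$
The second line bounds the length by $\tau_jR_j$ when $\tau_j\le\nu$ and by $\nu\sqrt m$ otherwise. The third uses the weights $(\tau_j\wedge\nu)/\tau_j$, which are at most $Q(\nu)$, together with $H\le1$.

The first line and (3.16) give $c\|v(c)\|\ge\omega_K$. By (3.6) and (3.16), $\nu/Q(\nu)\le\sqrt n/\delta$, so the second line is at most $(1+\varepsilon)\sqrt n\,Q(\nu)$. Since $H(\nu)\ge H(c)$, we get $\langle v(\nu)\mid\overline g\rangle\ge(\lambda_K+\delta-C\sqrt u)\|v(\nu)\|$. Lemma 3.4 concludes the proof. ∎

The theorem yields a comparison in which no widths appear and nothing is assumed about $\theta$ or $\overline b$.

**Corollary 3.5.** *Consider two instances of Model 1.1, of sizes $n=Nm$ and $n'=N'm'$, with the same $\overline b$, the same $\Sigma$, and the same empirical distribution of scales. Compute $\delta$ with $n'$, and suppose that*
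$$\frac{nt^2}{t^2+\sigma_N^2}\ge\Big(\frac{L\delta}\varepsilon\Big)^2\quad\text{and}\quad n'>\frac{(1+4\varepsilon)^2}{A_{m'}^2}\,n.$$
*Suppose that, in the first instance, some blind loss produces a nondegenerate solution with error at most $(1-\varepsilon)t$ with probability greater than $\eta$. Then there exists $K\in\mathcal K$ such that, in the second instance, (3.5) has error at most $(1+\varepsilon)t$ with probability at least $1-\eta$.*

*Proof.* Theorem 3.2(i) gives $\mathsf n(-L\delta)\le n$. On $[1,\tau_N]$, both $c/Q(c)$ and $1/H(c)$ are at most $\tau_N$. Hence $\sqrt{\mathsf n(\delta)}\le\sqrt n+2L\delta\tau_N\le(1+2\varepsilon)\sqrt n$, and Theorem 3.2(ii) applies. ∎

For fixed $\varepsilon$, the first condition asks only that $n$ and $nt^2/\sigma_N^2$ exceed logarithmic terms.

**Example 3.6 (harmonic mean law).** Let $\theta=0$. Then $\omega_K=\lambda_K=\mathsf E\|z\|\approx\sqrt p$, and (3.6) gives $\mathsf n(x)=(\mathsf E\|z\|+x)_+^2/H(1)^2$. This is the precise form of (1.4). For equal scales, (1.4) gives the least squares error $t^2=\sigma^2p/(n-p)$. When $t\ll\sigma_1$, it gives
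$$t\approx\sqrt{\frac pn}\,\Big(\frac1N\sum_j\frac1{\sigma_j}\Big)^{-1}.$$
The effective noise level of the best blind loss is therefore the harmonic mean of the standard deviations.

**Example 3.7 (sparse regression).** Let $\Sigma=\mathrm{Id}$, let $\overline b$ have $s$ nonzero entries, and let $\theta=\iota_K$, where $K=\{b\mid\|b\|_1\le\|\overline b\|_1\}$. Concavity and the descent cone estimate of [5] give $\lambda_K\le\omega_K\le\sqrt{2s\ln(ep/s)}$. Hence (3.5) has error at most $(1+\varepsilon)t$, with probability at least $1-\eta$, as soon as
$$\frac{A_m\sqrt n}N\sum_j\frac t{\sqrt{t^2+\sigma_j^2}}>(1+\varepsilon)\big(\sqrt{2s\ln(ep/s)}+\delta\big).$$

## 4 Outliers and exact recovery

Let $\kappa\ge1$, and let $k\ge0$ be an integer with $k\kappa^2<m$. Set $U'=\{v\in\mathbb R^{m-k}\mid\|v\|^2\le m-k\kappa^2,\ \|v\|_\infty\le\kappa\}$. With $\zeta'$ standard Gaussian in $\mathbb R^{m-k}$, define
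$$\mathsf a(s)=\frac1m\Big(\mathsf E\langle\zeta'\mid\operatorname{proj}_{U'}(\zeta'/s)\rangle-k\kappa\Big),\qquad s\in\,]0,1].$$

**Theorem 4.1.** *Suppose that each $\overline o_j$ has at most $k$ nonzero entries, of any size. Let $K\in\mathcal K$ and $s\in\,]0,1]$ satisfy*
$$\mathsf a(s)\sqrt n\ge\max\Big\{\frac{\omega_K+\delta}s,\ \frac{\lambda_K+\delta}{H(1)}\Big\}.\tag{4.1}$$
*With probability at least $1-\eta$, the function $b\mapsto F_\kappa(y-Xb)$ has minimizers on $K$, all of which satisfy $\|b-\overline b\|_\Sigma\le(1+\varepsilon)t$.*

*Proof.* We verify (3.8) with $c=s$. In block $j$, fix a set $O_j$ of $k$ coordinates containing the outliers, and let a prime denote restriction to the others. Let $\operatorname{clip}$ be the projector onto the cube of half-width $\kappa$. The projection of $x$ onto $U$ or $U'$ has the form $\operatorname{clip}(\beta x)$ with $\beta\in\,]0,1]$, and the norm constraint is active if $\beta<1$.

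Set $q_j=\operatorname{proj}_{U'}(\zeta'_j/s)$ and let $\nu\le s$. Then $v_j(\nu)'=\operatorname{clip}(\beta_j\zeta'_j)$, where $\beta_j\ge1/s$ or $\|v_j(\nu)'\|^2\ge m-k\kappa^2$. In both cases, each entry of $v_j(\nu)'$ has the sign of the corresponding entry of $q_j$ and at least its modulus. Hence $\|v_j(\nu)\|\ge\|q_j\|$ and
$$\langle v_j(\nu)\mid\zeta_j\rangle\ge\phi_j,\quad\text{where}\quad\phi_j=\langle q_j\mid\zeta'_j\rangle-\kappa\sum_{i\in O_j}|\zeta_{j,i}|.$$
We have $\mathsf E\phi_j\ge m\,\mathsf a(s)$. The identity
$$\langle x\mid\operatorname{proj}_{U'}x\rangle=\max_{v\in U'}\big(\langle x\mid v\rangle-\|v\|^2/2\big)+\|\operatorname{proj}_{U'}x\|^2/2$$
and the bound $\kappa\sqrt k\le\sqrt m$ show that $\phi_j$ is $3\sqrt m$-Lipschitz in $\zeta_j$. So, typically, for all $\nu\le s$,
$$\langle v(\nu)\mid\overline g\rangle\ge\sum_j\frac{\phi_j}{\tau_j}\ge\sqrt n\,\big(\mathsf a(s)\sqrt n\,H(1)-C\sqrt u\big).$$
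Since $\|v(\nu)\|\le\sqrt n$, the second condition in (3.8) follows.

Next, $s\|q\|$ is 1-Lipschitz in $\zeta$, and $\mathsf E\|q\|^2\ge n\,\mathsf a(s)^2$ by the Cauchy–Schwarz inequality. Typically, therefore, $s\|v(s)\|\ge s\,\mathsf a(s)\sqrt n-C\sqrt u\ge\omega_K$. ∎

**Remark 4.2.** Let $\theta=\iota_K$. By Theorem 3.2(i) and (3.6), every blind loss requires $\sqrt n\ge(\lambda_K-L\delta)/H(1)$, even without outliers. Suppose that $\lambda_K\gg L\delta$ and that the second term in (4.1) dominates. Theorem 4.1 then matches this sample size up to the factor $\mathsf a(s)^{-2}$.

(i) Let $m\to\infty$, $\kappa\to\infty$, and $k\kappa^2/m\to0$. Since
$$d_{U'}(\zeta')\le\|\zeta'-\operatorname{clip}\zeta'\|+\big(\|\zeta'\|-\sqrt{m-k\kappa^2}\big)_+,$$
we have $\mathsf Ed_{U'}(\zeta')^2=o(m)$, and hence $\mathsf a(1)\to1$. With a vanishing fraction of outliers per block, the heteroscedastic Huber estimator thus does as well as the best blind loss does on clean data.

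(ii) For $k=0$ and $\kappa=\sqrt m$, we have $\mathsf a(s)=\mathsf E\min\{\rho^2/s,\rho\}$. This increases to $\mu_m=\mathsf E\rho$ as $s\downarrow0$. When $(\omega_K+\delta)^2=o(n)$, the factor $A_m^{-2}$ therefore improves to $\mu_m^{-2}$. For $m=1$, least absolute deviations needs at most $\pi/2+o(1)$ times as many observations as any blind loss, whatever the profile.

**Corollary 4.3 (exact recovery).** *Let $\theta=\iota_K$ with $\overline b\in K$. Set $\omega=\mathsf E\|\operatorname{proj}_Tz\|$, where $T$ is the closed cone generated by $\Sigma^{1/2}(K-\overline b)$. Suppose that exactly $n_0>0$ observations are noiseless and that the scales take $J$ distinct values. Take $\varepsilon=1/2$, and let $\mathsf a$ be as in Remark 4.2(ii). Then the following hold:*

*(i) Suppose that $n_0<\sqrt n\,(\omega-J\delta)$. For every blind loss, $\overline b$ is a nondegenerate solution to (3.1) with probability at most $\eta$.*

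*(ii) Suppose that $n_0\ge\sqrt n\,(\omega+\delta)/\mathsf a(n_0/n)$. Then $\overline b$ is the unique solution to (3.5) with probability at least $1-\eta$.*

*Proof.* For every $t$, we have $\lambda_K\le\omega_K\le\omega$, $H(1)\ge n_0/n$, and $L\le J$. As $t\downarrow0$, $\lambda_K\to\omega$ and $H(1)\to n_0/n$.

(i): Apply Theorem 3.2(i) with $t$ small.

(ii): Apply Theorem 4.1 with $s=n_0/n$ and let $t\downarrow0$. ∎

For $\theta=0$ and large blocks, the threshold is $n_0\approx\sqrt{np}$. This quantifies the exact recovery observed in [7, Section 5.1]. Recovery thresholds for a given norm are known [1, 9, 12]. What is new in Corollary 4.3 is that no blind loss improves on this one.

## 5 Perspective penalties and deterministic designs

### 5.1 Unknown scales in the regression vector

The model of [7] also attaches concomitant scales to blocks of $b$. With quadratic functions, the resulting penalty is the group lasso norm $\sum_k\|b_k\|$. We show that the program with perspectives in both terms is optimal when the loss and the penalty are both free.

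Fix $(\sigma_j)_{1\le j\le N}$ and nonnegative numbers $(\varsigma_k)_{1\le k\le P}$, not all zero. Let $\Sigma=\mathrm{Id}$, $p\to\infty$, and $n/p\to\gamma\in\,]0,+\infty[$. Let $\overline b$ be independent of the design and the noise, with $P$ independent blocks of equal size and laws $\mathcal N(0,\varsigma_k^2\,\mathrm{Id}/p)$. For $\chi>0$, set
$$\beta(\chi)=\frac1P\sum_k\frac\chi{\sqrt{\chi^2+\varsigma_k^2}},\qquad t=\chi\sqrt{1-\beta(\chi)^2},\qquad\gamma_*=\big(1-\beta(\chi)^2\big)\Big(\frac1N\sum_j\frac t{\sqrt{t^2+\sigma_j^2}}\Big)^{-2}.$$
As $\chi$ varies, $t$ takes every positive value below the limit of $\|\overline b\|$.

**Theorem 5.1.** *The following hold with probability tending to 1:*

*(i) Let $\gamma<\gamma_*$ and $t'<t$. Take any sequence of blind losses and of penalties in $\Gamma_0(\mathbb R^p)$ that are invariant under permutations of the $P$ blocks. Every nondegenerate solution to (3.1) has error greater than $t'$.*

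*(ii) Let $\gamma>\gamma_*$ and $t'>t$. For a deterministic ball $K$ of the group lasso norm, every solution to (3.5) has error at most $t'$.*

*Proof.* Set $x=\overline b+\chi z/\sqrt p$, $s_k=\sqrt{\chi^2+\varsigma_k^2}$, and $h_K=\operatorname{proj}_Kx-\overline b$. The variational inequality of the projection gives $Z_K(\|h_K\|)=\langle z\mid h_K\rangle$ and
$$Z_K(r)\le Z_K(\|h_K\|)+\frac{\sqrt p\,\|h_K\|}\chi\,(r-\|h_K\|).\tag{5.1}$$
Moreover, $h_K=\chi z/\sqrt p-d_K(x)v$, where $v\in\partial d_K(x)$ is a unit vector if $x\notin K$ and $v=0$ otherwise. All limits below are in probability, and we apply Theorem 3.2 conditionally on $\overline b$ with $\eta=1/p$.

(i): Let $\chi'>\chi$, and define $x'$ and $s'$ accordingly. The mean $a$ of $s'-s$ is at most $(\chi'-\chi)\beta(\chi')$. As $\varsigma_k$ increases, $s'_k$ increases and $s'_k-s_k$ decreases. Hence $s'$ is majorized by $(s_k+a)_k$. The mean of $d_K$ is a convex symmetric function of the block scales, so $\mathsf Ed_K(x')\le\mathsf Ed_K(x)+a$.

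With probability tending to 1, all sets in $\mathcal K$ meet a fixed ball. Lemma 2.2(ii) and convexity then give, uniformly over $\mathcal K$,
$$\frac{\langle v\mid z\rangle}{\sqrt p}\le\frac{d_K(x')-d_K(x)}{\chi'-\chi}\le\beta(\chi')+o(1).$$
Since $\|h_K\|^2\ge\chi^2(\|z\|^2-\langle v\mid z\rangle_+^2)/p$ and $\chi'$ is arbitrary, $\|h_K\|\ge t-o(1)$ uniformly.

Now work at accuracy $t/(1+2\varepsilon)$. By (5.1), concavity, and (3.9), $\lambda_K\ge\sqrt p\,(t/\chi-o(1))$ for all $K\in\mathcal K$. Since $H(1)$ is a nondecreasing function of the accuracy parameter, $\mathsf n(-L\delta)\ge p(\gamma_*-o(1))$. Apply Theorem 3.2(i) with $\varepsilon$ small.

(ii): Write $\beta=\beta(\chi)$, and let $K$ have radius $P^{-1/2}\sum_k(s_k-\chi\beta)$. We have $\|x_k\|\to s_k/\sqrt P$ and $s_k>\chi\beta$. So the projection shortens every block by $\chi\beta/\sqrt P+o(1)$. The law of large numbers gives $d_K(x)\to\chi\beta$ and $\langle v\mid z\rangle/\sqrt p\to\beta$. Therefore $\|h_K\|\to t$ and $\langle z\mid h_K\rangle/\sqrt p\to t^2/\chi$.

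At accuracy $(1+\varepsilon)t$, (5.1) and (3.9) show that $\omega_K$ and $\lambda_K$ are at most $\sqrt p\,(t/\chi+o(1))$. The choice $c=1$ gives $\mathsf n(\delta)\le p(\gamma_*+o(1))$. Since $A_m\to1$, Theorem 3.2(ii) applies with $\varepsilon$ small. ∎

### 5.2 Deterministic designs

The preceding theorems use a Gaussian design. For an arbitrary design, we prove the corresponding comparison for the classical asymptotic covariances.

Let $X$ be deterministic with full column rank, and suppose that $\sigma_1>0$. Let $f\colon\mathbb R^m\to\mathbb R$ be convex, nonconstant, and invariant under signed permutations of the coordinates. Set
$$a_j=\frac1m\mathsf E\langle e_j\mid\nabla f(\sigma_je_j)\rangle,\qquad b_j=\frac1m\mathsf E\|\nabla f(\sigma_je_j)\|^2,\qquad M(x)=\sum_jx_jX_j^\top X_j,$$
and assume that the $b_j$ are finite. The sandwich covariance [14] of the M-estimator with loss $\sum_jf(y_j-X_jb)$ is
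$$V_f=M(a/\sigma)^{-1}M(b)M(a/\sigma)^{-1}.$$

**Proposition 5.2.** *For every $k\le p$, the product of the $k$ largest eigenvalues of $XV_fX^\top$ is at least that of $\mu_m^2XV_{\|\cdot\|}X^\top$. In particular,*
$$\operatorname{tr}\big(XV_{\|\cdot\|}X^\top\big)\le\mu_m^{-2}\operatorname{tr}\big(XV_fX^\top\big),$$
*with equality for least squares and equal scales.*

*Proof.* We may assume that $X^\top X=\mathrm{Id}$. Then $\mu_m^2V_{\|\cdot\|}=M(1/\sigma)^{-2}$. Since $b_j\ge a_j^2$ and $XX^\top\preceq\mathrm{Id}$, we have $M(b)\succeq M(a)^2$. Thus $V_f\succeq TT^\top$, where $T=M(a/\sigma)^{-1}M(a)$.

By convexity, $a_j$ is positive and nondecreasing in $\sigma_j$. Chebyshev's sum inequality with weights $\|X_jh\|^2$ gives, for $h\ne0$,
$$\frac{\langle h\mid M(a)h\rangle}{\langle h\mid M(a/\sigma)h\rangle}\ge\frac{\|h\|^2}{\langle h\mid M(1/\sigma)h\rangle}.$$
By the min-max principle, the ordered eigenvalues of $T$ dominate those of $M(1/\sigma)^{-1}$. By Weyl's inequality [15], the product of the $k$ largest singular values of $T$ is at least the product of its $k$ largest eigenvalues. This proves the first claim. The second follows because weak log-majorization implies weak majorization [15]. ∎

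When $f$ is quadratic and $k=p$, this reduces to a determinant comparison between weighted and ordinary least squares that is contained in [3].
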